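# Transience Bounds of Call Centers with Integer Tokens: the Limits of the Continuous Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allamigeon, Boyet and Gaubert showed that, in the continuous approximation of a hierarchical timed Petri net, the time needed to absorb a bulk of calls is controlled by the spare capacity of the bottleneck. We study how much of this result holds for the net itself, with integer tokens and periodic routings. We consider call centers with $m$ pools of agents which, before the bulk, never use more than a fraction $\rho$ of any pool, and we estimate the worst-case absorption time per extra call. In general, the loads of the pools add up: this time is bounded if $m\rho<1$, and unbounded if $(m-1)\rho\ge1$. When no queue is fed by two different tasks, the threshold is $\rho=1/2$ for every $m\ge2$. Below this threshold, for fixed $\rho$ with $1/\rho$ not an integer, the worst case has order $m^{1/(\lfloor1/\rho\rfloor-1)}$. All our lower bounds come from centers with only two levels of agents.

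## 1 Introduction

**Context.** Allamigeon, Boyet and Gaubert [ABG22] consider a call center which receives calls at rate $\lambda$ and undergoes the sudden arrival of $M$ extra calls. They prove that, if its Petri net is hierarchical, it returns to its stationary regime in a time at most
$$d\,t_{\max}+d^+\frac{M}{\lambda'-\lambda}.\tag{1}$$
Here $\lambda'$ is the capacity of the bottleneck, $t_{\max}$ is the longest holding time, $d$ is the depth of the net, and $d^+$ is the largest number of pools met along a chain of treatment. This bound suggests a staffing rule: keeping a fixed share of every pool idle guarantees a fixed speed of recovery.

The bound (1) concerns a continuous approximation, in which tokens are infinitesimal and flows are split in constant proportions. We ask how far it extends to the original net, where calls are indivisible and are routed one by one.

**Contribution.** We allow arbitrary periodic routings. These could create congestion on their own, so we assume that they do not: before the bulk, no call waits, and at every instant at most a fraction $\rho_i\le\rho$ of pool $i$ is busy. We study the *recovery ratio* $\kappa$, the asymptotic ratio between the transience time and $M/\lambda$. The bound (1) predicts $\kappa\le d^+\rho/(1-\rho)$.

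The center always recovers, but this prediction can fail at every load. We have $\kappa\le\rho_\Sigma/(1-\rho_\Sigma)$ when $\rho_\Sigma=\sum_i\rho_i<1$ (Theorem 1), and this is optimal up to the load of one pool (Theorem 2). In particular, a center in which 99% of every pool is always idle can have an arbitrarily large recovery ratio.

Our main result concerns *arborescent* centers, in which every task is fed by a single task, as in the case study of [ABG22]. If $\rho>1/2$, the ratio is unbounded, already with two pools (Theorem 3). If $\rho<1/2$, a bound of the same form as (1) holds (Theorem 4), and we prove a lower bound on its multiplicative constant (Theorem 5). For fixed $\rho$ and at most $m\ge3$ pools, the worst ratio has the following order.

| Load | $\rho>\frac12$ | $\frac13<\rho<\frac12$ | $\frac14<\rho<\frac13$ | $\frac1{c+1}<\rho<\frac1c$, $c\ge2$ integer |
|---|---|---|---|---|
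| Worst $\kappa$ | $\infty$ | $m$ | $\sqrt m$ | $m^{1/(c-1)}$ |

All our examples have $d^+=2$, and their transience times are bounded below by linear functions of $M$. Hence neither a larger function of $d^+$ nor a larger additive term makes (1) valid for integer tokens.

**Related work.** The closest work is [ABG22], which builds on the model of [ABG21]. Our results do not contradict it, since they concern the dynamics that it approximates. Counter equations with routing functions come from [CGQ98], and the throughput of routed free choice nets is studied in [GHM03]. Without routing, the transient has been bounded [HA99, MNS14] and computed [ACMM20] in the max-plus setting. It is known that the continuous relaxation may misjudge the throughput of a net [SR02]. We are not aware of earlier matching bounds on the loss in terms of the loads.

The counting argument of Theorem 1 is the classical one for list scheduling under resource constraints [GG75]. Our examples rely on head-of-line blocking, familiar from packet switches [KHM87]. Multiclass queueing networks can be unstable although no station is overloaded [RS92, Bra94], in particular because the loads of different stations may add up [DV00]. By contrast, our nets are monotone, have a regime without waiting, and always return to it. Finally, Theorem 4 converts spare agents into speed, in the spirit of resource augmentation [PSTW02].

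The constructions and the main ideas are given in the body of the paper, and the proofs in the appendix.

## 2 Petri net model of a call center with integer tokens

### 2.1 The dynamics

A *center* has finitely many *tasks* $q=1,2,\dots$ and finitely many *pools*. Pool $i$ has $N_i$ agents. Task $q$ lasts $\tau_q>0$ and requires one agent from each pool of a nonempty set $H_q$. Calls come from a source $0$, with $\tau_0=0$, and leave through an exit $\infty$. We set $H_0=H_\infty=\emptyset$.

The source and every task $p$ have a *routing*, which is a periodic sequence indexed by $\mathbb Z$ whose terms are tasks $q>p$ or the exit. The $x$-th call to complete $p$ goes to the $x$-th term. Let $\Pi_{pq}(x)$ count the occurrences of $q$ up to index $x$, normalized by $\Pi_{pq}(0)=0$. We say that $p$ *feeds* $q$ if $q$ occurs in this sequence. Every task is reachable from the source.

Each pool $i$ has one *pick-up task* $q_i$. If $p$ feeds $q$, we require $H_q\setminus H_p=\{i\}$ when $q=q_i$, and $H_q\subseteq H_p$ when $q$ is not a pick-up task. A call which moves from $p$ to $q$ releases the agents of $H_p\setminus H_q$. It keeps the others, even if it has to wait in the queue of $q$. Queues are served in order of arrival.

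Let $z_q(t)$ count the calls which have started task $q$ by time $t$. The arrivals at $q$ and the releases of pool $i$ are counted by
$$a_q(t)=\sum_p\Pi_{pq}\big(z_p(t-\tau_p)\big),\qquad r_i(t)=\sum_{p,q\,:\ i\in H_p\setminus H_q}\Pi_{pq}\big(z_p(t-\tau_p)\big).$$
The earliest behavior of the net is given by
$$z_{q_i}(t)=a_{q_i}(t)\wedge\big(N_i+r_i(t)\big),\qquad z_q(t)=a_q(t)\ \text{ for the other tasks},\tag{2}$$
where $\wedge$ denotes the minimum. The number of agents of pool $i$ held by calls is $z_{q_i}-r_i$. We denote by $\tau_{\max}$ the longest duration of a task, and by $L$ the longest total duration of a path of tasks.

The center is *arborescent* if every task is fed by exactly one task, or by the source alone.

**Example.** The medical center of [ABG22] has a pool $A$ of medical regulation assistants (MRAs) and a pool $P$ of physicians. Its tasks are a first conversation with $H=\{A\}$, a briefing with $H=\{A,P\}$, and a consultation with $H=\{P\}$. It is arborescent.

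### 2.2 The congestion-free regime and the transience time

We choose the unit of time so that $\lambda=1$. The *congestion-free regime* $z^*$ is defined on $\mathbb R$ by $z_0^*(t)=\lfloor t\rfloor$ and $z_q^*=a_q^*$ for all tasks. The *peak occupancy* and the *load* of pool $i$ are
$$B_i=\max_t\big(z^*_{q_i}(t)-r_i^*(t^-)\big),\qquad \rho_i=B_i/N_i.$$
Thus an agent is counted as busy at both ends of a holding interval. The next assumption is in force throughout the paper. It ensures that $z^*$ satisfies (2).

**Assumption 1.** *For every pool $i$, we have $\rho_i\le1$.*

A bulk of $M\in\mathbb N$ calls determines the trajectory $z$ which equals $z^*$ for $t<0$, and satisfies (2) with $z_0(t)=\lfloor t\rfloor+M$ for $t\ge0$. The regime to be caught up is $z^M(t):=z^*(t+M)$. The *transience time* and the *recovery ratio* are
$$\theta(M)=\inf\{t_0\ge0: z=z^M\text{ on }[t_0,\infty)\},\qquad \kappa=\limsup_{M\to\infty}\frac{\theta(M)}M.$$
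Terms written $O(1)$ may depend on the center, but not on $M$.

**Proposition 1.** *For every center, $\theta(M)$ and $\kappa$ are finite.*

The question is therefore whether $\kappa$ can be bounded in terms of the loads.

### 2.3 The continuous approximation

Replace $\Pi_{pq}(x)$ by $\pi_{pq}x$, where $\pi_{pq}$ is the frequency of $q$ in the routing of $p$, and replace $\lfloor t\rfloor$ by $t$. After adding a state for the end of each task, (2) becomes a system of the type studied in [ABG22]. The terms $a_q$ are its descending actions, and the terms $N_i+r_i$ are its ascending actions.

This system is hierarchical. Indeed, the set of states that can be reached from the source only through $q_i$ is closed under all actions, except the descending action of $q_i$.

It also follows that a final class other than the source contains exactly one ascending action. Hence
$$\frac1{\lambda'}=\max_i\frac1{N_i}\sum_{q\,:\,i\in H_q}e_q\tau_q,$$
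where $e_q$ is the proportion of calls visiting $q$. The sum is the mean occupancy of pool $i$, which is at most $B_i$. So, when all loads are at most $\rho<1$, the bound (1), which is [ABG22, Corollary 2], gives the continuous approximation a recovery ratio
$$\kappa_{\rm cont}\le d^+\frac{\rho}{1-\rho}.\tag{3}$$

### 2.4 Two-level centers

Our examples have a pool $A$ of MRAs and $k$ pools of physicians. Every call starts with a conversation of duration $1$, which is the pick-up task of $A$. It may then have one more task with its MRA. It then exits, or waits with its MRA for a physician of some pool. The pick-up task of this pool is a briefing of duration $1$, which holds both agents. After it, the call exits or has a consultation with the physician alone. We call these *two-level centers*. They have $d^+=2$.

We number the calls in order of arrival, and group them in *rounds* of $U$ calls. Round $n$ consists of the calls $nU+1,\dots,(n+1)U$.

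**Lemma 1.** *In a two-level center, mark one call in each round $n$, and let $X_n$ be the time at which an MRA picks it up. Let $0<\beta<1$ and $\Lambda\ge1$. Suppose that for all $M$ and all $n\ge0$, there is an integer $\ell\in[1,\Lambda]$ such that $X_n\ge X_{n-\ell}+\beta U\ell$. Then*
$$\theta(M)\ge\frac{\beta}{1-\beta}M-O(1).$$

## 3 General centers: the loads add up

As long as a call is waiting, all the agents of some pool are performing tasks. This yields a first bound.

**Theorem 1.** *If $\rho_\Sigma:=\sum_i\rho_i<1$, then $\theta(M)\le\dfrac{\rho_\Sigma}{1-\rho_\Sigma}M+O(1)$.*

This bound allows the pools to work only one at a time. That may seem too pessimistic, since the congestion-free regime spreads the work of every pool over time. The next theorem shows that a bulk can destroy this arrangement.

**Theorem 2.** *Let $\rho_A,\rho_1,\dots,\rho_k\in(0,1]$ and $S=\rho_1+\dots+\rho_k$. Over the two-level centers whose loads are at most $\rho_A,\rho_1,\dots,\rho_k$, the supremum of $\kappa$ is at least $S/(1-S)$ if $S<1$, and is infinite if $S\ge1$.*

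The construction depends on large integers $N,R,V$. Every pool of physicians has $N$ agents, and we set
$$N_A=\Big\lceil\frac{(R+1)kN+3}{\rho_A}\Big\rceil,\qquad U=kN_A+NV,\qquad D_i=\lfloor\rho_iN\rfloor-3.$$

- A round starts with $N_A$ *direct* calls for pool $1$, then $N_A$ direct calls for pool $2$, and so on. A direct call joins the queue of its pool after the first conversation.
- The round continues with $N$ groups of $V$ calls. For $i\le k$, the $i$-th call of each group is a *slow* call for pool $i$. It spends a further time $RU$ with its MRA, and then joins the queue of pool $i$. The other calls exit after the first conversation.
- In the congestion-free regime, pool $i$ alternately receives $N_A$ direct calls and $N$ slow calls. The routing after its briefing is the periodic sequence which, in this regime, sends the direct calls to the exit and the slow calls to a consultation of duration $D_iV-1$.

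Before the bulk, the consultations are spread over each round. When the center runs faster, the direct calls overtake the slow ones and inherit their consultations. These now start almost together and fill the pool. The remaining direct calls then block all the MRAs.

**Example.** Take $k=100$ and all loads at most $1/100$. By (3), the continuous approximation has a recovery ratio of at most $2/99$. With integer tokens, the ratio can exceed any prescribed number.

## 4 Arborescent centers

The previous construction needs a queue fed by two tasks. In an arborescent center, calls do not overtake one another on a common path, so the path of a call depends only on its number. Conversely, any periodic assignment of paths to calls is realized by periodic routings.

Let $\kappa_{\rm arb}(m,\rho)$ be the supremum of $\kappa$ over the arborescent centers with at most $m$ pools and all loads at most $\rho$.

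### 4.1 Above half load

**Theorem 3.** *If $\rho>1/2$, then $\kappa_{\rm arb}(2,\rho)=\infty$.*

We use a two-level center with $2B-1$ MRAs and $2B-1$ physicians. Let $U\ge5B$ and $T=U-3B$. There are four kinds of calls:

- $\mathsf o$ exits after the first conversation;
- $\mathsf a$ holds its MRA for a total time $T$, and exits;
- $\mathsf f$ exits after the briefing;
- $\mathsf p$ has a consultation, and holds its physician for a total time $T$.

The even and odd rounds are respectively
$$\mathsf a^B\,\mathsf p^B\,\mathsf o^{U-2B}\qquad\text{and}\qquad\mathsf p^B\,\mathsf f^{2B}\,\mathsf a^B\,\mathsf o^{U-4B}.$$
In each pool, two successive blocks of $B$ long calls need one agent more than is available. The two pools take turns in stopping the flow for a time $T$.

**Example.** For $B=50$, each pool has 99 agents, of whom at most 54 are busy before the bulk. The bound (3) is at most $2.4$. The proof gives $\kappa\ge T/150$, where $T$ can be arbitrarily large.

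### 4.2 Below half load

**Theorem 4.** *Let $c\ge2$ be an integer and $0<\gamma\le1$. Every arborescent center with at most $m$ pools and all loads at most $1/(c+\gamma)$ satisfies, for all $M$,*
$$\theta(M)\le L+17\left(\Big(\frac{2m}{\gamma}\Big)^{\frac1{c-1}}-1\right)M.$$

As in (1), the multiplicative constant does not depend on the durations, the routings or the size of the staff. The additive term is the length of the chain of treatment.

To prove the theorem, we admit the calls at speed $1+\sigma$, and pause whenever a pool would overflow. Since durations are not compressed, a call may *overrun* the slot that the accelerated schedule reserves for it. A pause requires some pool to be full. This forces $c$ simultaneous overruns among calls that one agent used to serve in succession. The next lemma shows that this is rare.

**Lemma 2.** *Let $(I_j)$ be finitely many disjoint intervals of the form $[x,y)$. Let $J_j$ be a possibly empty interval of the same form, which starts at the right end of $I_j$ and satisfies $|J_j|\le\sigma|I_j|$. If $n(t)$ is the number of intervals $J_j$ containing $t$, then for every integer $l\ge1$,*
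$$\int\binom{n(t)}l\,dt\le\sigma^{l-1}\sum_j|J_j|.$$

For small $\sigma$ and fixed $\gamma$, each pool thus causes pauses during a fraction $O(\sigma^c)$ of the time, whereas the acceleration gains $\sigma$. Balancing $m\sigma^c$ against $\sigma$ gives the exponent $1/(c-1)$.

### 4.3 A matching lower bound

**Theorem 5.** *Let $m\ge3$ and $c\ge2$ be integers. If $\rho>1/(c+1)$, then*
$$\kappa_{\rm arb}(m,\rho)\ge\frac18\Big(m^{\frac1{c-1}}-1\Big).$$

The construction depends on integers $b\ge2$ and $h,u\ge1$ with $uh\ge c$. We set $\ell_0=0$ and $\ell_j=b^{j-1}$ for $1\le j\le h$. The center has two levels, with $k=\ell_h+1$ pools of physicians, indexed modulo $k$.

For $n\in\mathbb Z$, *ladder* $n$ is a family of $uh+1$ intervals assigned to pool $n$. It consists of the *closing* interval $[n,n+1)$ and, for each $1\le j\le h$, the $u$ equal parts of $[n-\ell_j,n-\ell_{j-1})$. The ladders of any one pool tile the real line.

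Let $B$ be a large integer, and let $U$ be a multiple of $u$ with $U/u\ge kB+2$. Each interval $[t,t')$ of a ladder gives a *block* of $B$ calls for its pool. Each of these calls joins the queue after the first conversation, and holds a physician for a total time $(t'-t)U-kB$.

At most $k$ blocks have the same left end $t$. We place them consecutively from call number $tU+1$ onwards, with the closing block first when $t$ is an integer. All other calls exit after the first conversation. There are $N_A=\lceil3/\rho\rceil$ MRAs, and each pool of physicians has $(c+1)B-N_A$ agents.

The flow cannot pass the closing block of a ladder until some call of this ladder is over. When $u=1$, this call has lasted about a fraction $1-1/b$ or more of the time that the congestion-free regime takes to go from its block to the closing block. So little time can be gained.

Theorems 4 and 5 determine the order of the worst case.

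**Corollary 1.** *Let $m\ge3$. If $1/\rho=c+\gamma$, where $c\ge2$ is an integer and $0<\gamma<1$, then*
$$\frac18\Big(m^{\frac1{c-1}}-1\Big)\le\kappa_{\rm arb}(m,\rho)\le\frac{68}\gamma\Big(m^{\frac1{c-1}}-1\Big).$$
*Moreover, for all $\rho\le1/(3+\ln m)$, we have $\kappa_{\rm arb}(m,\rho)=\Theta(\rho\ln m)$, with absolute constants.*

In light traffic, the factor $d^+$ of (3) must therefore be replaced by a factor of order $\ln m$ for arborescent centers. By Theorems 1 and 2, it must be replaced by a factor of order $m$ for general centers.

## Concluding remarks

With integer tokens and periodic routings, idle agents guarantee a speed of recovery when the loads sum to less than one, or when the center is arborescent and its loads stay below one half. Our examples show that neither constant can be raised. They are worst cases, with long routing periods and widely spread durations, and they do not imply that the continuous approximation is inaccurate on typical data.

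Two gaps remain. For general centers with equal loads, Theorems 1 and 2 leave open the range $1/m\le\rho<1/(m-1)$. For arborescent centers, we have not determined the order in $m$ at the points where $1/\rho$ is an integer, nor whether the ratio is bounded at $\rho=1/2$.

## References

[ABG21] X. Allamigeon, M. Boyet, S. Gaubert. Piecewise affine dynamical models of Petri nets – application to emergency call centers. *Fundam. Inform.* 183, 169–201, 2021.

[ABG22] X. Allamigeon, M. Boyet, S. Gaubert. Computing transience bounds of emergency call centers: a hierarchical timed Petri net approach. *Petri Nets 2022*. arXiv:2202.02752.

[ACMM20] A. Abate, A. Cimatti, A. Micheli, M. S. Mufid. Computation of the transient in max-plus linear systems via SMT-solving. *FORMATS 2020*.

[Bra94] M. Bramson. Instability of FIFO queueing networks with quick service times. *Ann. Appl. Probab.* 4, 1994.

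[CGQ98] G. Cohen, S. Gaubert, J.-P. Quadrat. Algebraic system analysis of timed Petri nets. In *Idempotency*, Cambridge University Press, 1998.

[DV00] J. G. Dai, J. H. Vande Vate. The stability of two-station multitype fluid networks. *Oper. Res.* 48, 2000.

[GG75] M. R. Garey, R. L. Graham. Bounds for multiprocessor scheduling with resource constraints. *SIAM J. Comput.* 4, 1975.

[GHM03] B. Gaujal, S. Haar, J. Mairesse. Blocking a transition in a free choice net and what it tells about its throughput. *J. Comput. Syst. Sci.* 66, 2003.

[HA99] M. Hartmann, C. Arguelles. Transience bounds for long walks. *Math. Oper. Res.* 24, 1999.

[KHM87] M. Karol, M. Hluchyj, S. Morgan. Input versus output queueing on a space-division packet switch. *IEEE Trans. Commun.* 35, 1987.

[MNS14] G. Merlet, T. Nowak, S. Sergeev. Weak CSR expansions and transience bounds in max-plus algebra. *Linear Algebra Appl.* 461, 2014.

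[PSTW02] C. Phillips, C. Stein, E. Torng, J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica* 32, 2002.

[RS92] A. N. Rybko, A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. *Probl. Inf. Transm.* 28, 1992.

[SR02] M. Silva, L. Recalde. Petri nets and integrality relaxations: a view of continuous Petri net models. *IEEE Trans. Syst. Man Cybern. C* 32, 2002.

## A Proofs of the results of Section 2

The right-hand side of (2) is monotone in the counters, and it involves the counters of the tasks only with positive delays. An induction over time intervals of length $\min_{q\ge1}\tau_q$ gives the following *comparison principle*. Suppose that:

- the counters $y$ satisfy (2) with $\le$ in place of $=$ on $[t_0,\infty)$, where $t_0\ge0$;
- $y_0\le z_0$ on $[t_0,\infty)$;
- $y_q\le z_q$ on $[t_0-\tau_{\max},t_0)$ for all tasks $q$.

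Then $y\le z$ on $[t_0,\infty)$. We also have $z\le z^M$, by induction on the tasks, since $z_0\le z_0^M$ and $z_q\le a_q$.

**Lemma 3.** *There is a constant $C$, depending only on the center, with the following property. If $t_0,h\ge0$, and $z_q(t)\ge z_q^M(t-h)$ for all tasks $q$ and all $t\in[t_0-\tau_{\max},t_0)$, then $\theta(M)\le t_0+C(h+1)$.*

*Proof.* The jump times of the functions $z^*_{q_i}$ and $r_i^*$ form a discrete periodic set. Let $\varepsilon>0$ be smaller than the distance between any two of them. If $t'$ is the last jump of $z^*_{q_i}$ up to time $t$, Assumption 1 gives
$$z^*_{q_i}(t)=z^*_{q_i}(t')\le N_i+r_i^*(t'-\varepsilon)\le N_i+r_i^*(t-\varepsilon).\tag{4}$$

By comparison, $z(t)\ge z^M(t-h)$ for all $t\ge t_0$. Put $h'=\max(h-\varepsilon,0)$. For $t\ge t_0+\tau_{\max}$, it follows from (4) that $N_i+r_i(t)\ge z^M_{q_i}(t-h')$. We also have $z_0(t)\ge z_0^M(t-h')$. An induction on the tasks now gives $z(t)\ge z^M(t-h')$ for $t\ge t_0+\tau_{\max}+L$. After $\lceil h/\varepsilon\rceil$ repetitions, we obtain $z\ge z^M$, and hence $z=z^M$. ∎

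*Proof of Proposition 1.* Apply Lemma 3 with $t_0=0$ and $h=M$. ∎

*Proof of Lemma 1.* For $-\Lambda\le n<0$, the calls of round $n$ arrive after time $nU$, so $X_n\ge-\Lambda U$. By induction, $X_n\ge\beta Un-\Lambda U$ for all $n\ge-\Lambda$.

At any time $t>\theta(M)$, the MRAs have picked up call $\lfloor t\rfloor+M$. They have therefore picked up all of round $\lfloor(t+M)/U\rfloor-1$. It follows that $t\ge\beta(t+M)-(\Lambda+2)U$, which proves the claim. ∎

## B Proofs of the results of Section 3

*Proof of Theorem 1.* Suppose that some call is waiting at time $t$. Let $q_i$ be the largest task whose queue is nonempty. All the agents of pool $i$ are held. None of them is held by a waiting call, since such a call would wait at a task larger than $q_i$. Hence
$$\sum_{q\,:\,i\in H_q}\big(z_q(t)-z_q(t-\tau_q)\big)=N_i.\tag{5}$$
For every task $q$ and every $T\ge0$, the inequality $z\le z^M$ gives
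$$\int_0^T\big(z_q(t)-z_q(t-\tau_q)\big)\,dt\le\tau_q\big(z_q(T)-z_q(-\tau_q)\big)\le e_q\tau_q(T+M)+O(1),$$
uniformly in $T$. Since $\sum_{q:i\in H_q}e_q\tau_q\le B_i$, the times in $[0,T]$ at which (5) holds for a given pool $i$ have measure at most $\rho_i(T+M)+O(1)$. If some call is waiting at every time in $[0,T]$, we deduce that $T\le\rho_\Sigma(T+M)+O(1)$. So there is a time
$$0\le t_0\le\frac{\rho_\Sigma}{1-\rho_\Sigma}M+O(1)$$
at which no call waits.

Every call performing a task holds an agent, so $z_q(t)-z_q(t-\tau_q)\le\max_iN_i$ for all $t$. Moreover, $z_q(t_0)=a_q(t_0)$, and the maps $\Pi_{pq}$ are nondecreasing and $1$-Lipschitz. An induction on the tasks gives $z_q(t_0)\ge z_q^M(t_0)-O(1)$. The same bound on the increments then gives $z_q\ge z_q^M-O(1)$ on $[t_0-\tau_{\max},t_0]$. Since every $e_q$ is positive, Lemma 3 applies with $h=O(1)$. ∎

*Proof of Theorem 2.* We take $N$ large enough that every $D_i\ge1$, and $V\ge k+2$.

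*Loads.* In the congestion-free regime, pool $i$ receives the direct calls of round $n$, then the slow calls of round $n-R$, then the direct calls of round $n+1$, and so on. The slow calls arrive at least $V$ apart, and hold a physician for a time $D_iV$. They occupy at most $D_i+1$ physicians, and the direct calls occupy at most $2$. So the load of pool $i$ is at most $\rho_i$.

A slow call holds its MRA for a time $RU+2$, and any other call holds it for a time at most $2$. So at most $(R+1)kN+3$ MRAs are busy, and their load is at most $\rho_A$.

*Speed.* Fix $M$. Let $Y_{n,i}$ be the time at which an MRA picks up the first direct call of round $n$ for pool $i$. Put $X_n=Y_{n,1}$ and $Y_{n,k+1}=X_{n+1}$.

Fix $n$ and $i$, and rank the calls by their order of arrival in the queue of pool $i$. Let $\nu$ be the value of $a_{q_i}$ when the calls which have arrived are exactly the direct calls of rounds $\le n-1$ and the slow calls of rounds $\le n-R-1$. By the choice of the routing, the calls of ranks $\nu-N+1,\dots,\nu$ have a consultation, whichever calls they are. Put
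$$t_1=\min\big(Y_{n,i},\ X_{n-R-1}+RU\big).$$
Before $t_1$, no direct call of a round $\ge n$ and no slow call of a round $\ge n-R-1$ has reached this queue. So $a_{q_i}\le\nu-N$ before $t_1$. The calls of these $N$ ranks are therefore picked up by physicians at or after $t_1$.

At time $Y_{n,i+1}$, the MRAs have picked up all the direct calls for pool $i$ of rounds $\le n$, and all the slow calls of rounds $\le n-1$. At most $N_A-1$ of these calls still hold an MRA, and the others have been picked up by a physician. Hence
$$z_{q_i}(Y_{n,i+1})\ge\nu+N_A-(N_A-1)=\nu+1.$$
The pool has only $N$ agents. When the call of rank $\nu+1$ is picked up, one of the $N$ preceding calls has thus finished its consultation. We obtain $Y_{n,i+1}\ge t_1+D_iV$. Chaining these inequalities for $i=1,\dots,k$ gives
$$X_{n+1}\ge\min\Big(X_n+V\sum_iD_i,\ \ X_{n-R-1}+RU\Big).$$

Lemma 1 applies with
$$\beta=\min\Big(\frac VU\sum_iD_i,\ \frac R{R+2}\Big).$$
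As $V\to\infty$, the first term tends to $\sum_iD_i/N$. Taking $N$ and $R$ large, and then $V$ large, makes $\beta$ arbitrarily close to $\min(S,1)$. ∎

## C Proofs of the results of Section 4

### C.1 Two pools

*Proof of Theorem 3.* Successive blocks of calls $\mathsf a$ start at least $T$ apart, and so do successive blocks of calls $\mathsf p$. In the congestion-free regime, calls of the same kind with the same position in their blocks therefore have disjoint half-open holding intervals. A pool has at most one pick-up at any instant. So the calls $\mathsf a$ contribute at most $B+1$ to the peak occupancy of the MRAs, and the calls $\mathsf p$ at most $B+1$ to that of the physicians. All other holding times are at most $2$, and contribute at most $3$. Both loads are at most $(B+4)/(2B-1)$, which is at most $\rho$ for large $B$.

Let $X_n$ be the time at which an MRA picks up the first call $\mathsf p$ of round $n$ if $n$ is even, and the first call $\mathsf a$ of round $n$ if $n$ is odd.

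If $n$ is even, the $2B-1$ MRAs pick up $2B$ calls $\mathsf a$ during $[X_{n-1},X_n]$. One MRA takes two of them, so $X_n\ge X_{n-1}+T$.

If $n$ is odd, then at time $X_n$ one of the $2B$ calls $\mathsf f$ of round $n$ has released its MRA. It has been picked up by a physician, and so have the $2B$ calls $\mathsf p$ of rounds $n-1$ and $n$, which precede it in the queue. These $2B$ pick-ups take place in $[X_{n-1},X_n]$, and there are $2B-1$ physicians. Again $X_n\ge X_{n-1}+T$.

Lemma 1 with $\beta=T/U$ gives $\kappa\ge T/(3B)$, which tends to infinity with $U$. ∎

### C.2 The upper bound

*Proof of Lemma 2.* We may discard the empty $I_j$, and number the others from left to right. The integral is the sum of $|J_{j_1}\cap\dots\cap J_{j_l}|$ over all $j_1<\dots<j_l$.

If this intersection contains a point $t$, then each $I_{j_{v+1}}$ lies between the left end of $J_{j_v}$ and $t$. Hence $I_{j_{v+1}}\subseteq J_{j_v}$. The integral is therefore at most the sum of $|J_{j_l}|$ over the sequences satisfying these inclusions. For each $j$, disjointness gives
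$$\sum_{j'\,:\,I_{j'}\subseteq J_j}|J_{j'}|\le\sigma\sum_{j'\,:\,I_{j'}\subseteq J_j}|I_{j'}|\le\sigma|J_j|.$$
Summing successively over $j_l,\dots,j_2$ proves the lemma. ∎

*Proof of Theorem 4.* Fix an integer $l\in[1,c-1]$, and define $\sigma>0$ and $\alpha$ by
$$m\sigma^l=\frac\gamma2\binom{c-1}l,\qquad\alpha=\frac1{1+\sigma}.$$
We prove that $\theta(M)\le L+3M/\sigma$, and choose $l$ at the end.

*Step 1: a schedule without internal waiting.* Suppose that call $j$ enters the center at time $x_j$ and never waits afterwards. Since the center is arborescent, it holds an agent of pool $i$ during $[x_j+o_i,\,x_j+o_i+s_{ij})$. Here $o_i$ is the duration of the unique path leading to $q_i$, and $s_{ij}\ge0$ depends only on $i$ and $j$. Every point belongs to at most $B_i$ of the intervals $[j,j+s_{ij})$.

Set $x_j=j$ for $j\le0$. For $k\ge1$, put $x_k'=\max(x_{k-1}+\alpha,\,k-M)$, and let $x_k$ be the least $x\ge x_k'$ such that
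$$\#\{j<k:\ x_j+s_{ij}>x\}<N_i\quad\text{for every pool }i.$$
No call enters before it arrives, and no pool overflows. By the comparison principle, the counters $y$ of this schedule satisfy $y\le z\le z^M$.

Define the delay $\delta_k=x_k-(k-M)$, the gain $g_k=\min(1-\alpha,\delta_{k-1})$, and the pause $w_k=x_k-x_k'$. Then
$$\delta_0=M,\qquad\delta_k=\delta_{k-1}-g_k+w_k\ge0.$$
It suffices to prove that $x_K\le3M/\sigma$ for every $K\ge1$ with $\delta_K>0$. Indeed, we then have $y_0(t)=\lfloor t\rfloor+M$ for $t\ge3M/\sigma$, and hence $y(t)=z^M(t)$ for $t\ge L+3M/\sigma$. Fix such a $K$, and put $G=g_1+\dots+g_K$.

*Step 2: overruns.* Let $\phi$ be the piecewise affine interpolation of $j\mapsto x_j$. Its slope is $1$ on the negative half-line, and $1-g_k+w_k\ge\alpha$ on $(k-1,k)$ for $k\ge1$. For a pool $i$, define the *slot* and the *overrun* of call $j$ by
$$I_j=\big[\phi(j),\phi(j+s_{ij})\big),\qquad J_j=\big[\phi(j+s_{ij}),\,x_j+s_{ij}\big).$$
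The overrun may be empty. We have
$$|J_j|\le\sigma|I_j|,\qquad|J_j|\le\int_j^{j+s_{ij}}\max(1-\phi',0).\tag{6}$$

Let $O_i(t)$ be the number of overruns of pool $i$ which contain $t$. For $t\in[0,x_K)$, only the finitely many calls with $s_{ij}>0$ and $0<j+s_{ij}\le K$ can contribute. By greedy coloring, their intervals $[j,j+s_{ij})$ can be partitioned into $B_i$ families of disjoint intervals. By (6), the overruns of one family have total length at most $G$. If $n_f(t)$ counts the overruns of family $f$ containing $t$, Lemma 2 gives, for every integer $v\ge1$,
$$\sum_f\int\binom{n_f(t)}v\,dt\le B_i\,\sigma^{v-1}G.$$

For an integer $a\ge1$, let $E_a$ be the set of $t\in[0,x_K)$ such that $O_i(t)\ge(a-1+\gamma)B_i$ for some $i$. The piecewise affine interpolation of $n\mapsto\binom nv$ is convex and nondecreasing, and its value at $a-1+\gamma$ is at least $\gamma\binom av$. For such $t$ and $i$, Jensen's inequality therefore gives $\sum_f\binom{n_f(t)}v\ge B_i\gamma\binom av$. Summing over the pools,
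$$|E_a|\le\frac{m\,\sigma^{v-1}G}{\gamma\binom av}\qquad(1\le v\le a).$$
We apply this with $(a,v)=(c,l+1)$ and $(a,v)=(c-1,l)$. Since $\binom c{l+1}\ge\binom{c-1}l$, we obtain
$$|E_c|\le\frac G2,\qquad|E_{c-1}|\le\frac G{2\sigma}.\tag{7}$$

*Step 3: the total gain.* Let $1\le k\le K$ and $t\in[x_k',x_k)$. For some pool $i$, at least $N_i$ calls $j$ satisfy $x_j\le t<x_j+s_{ij}$. For each of them, $t$ belongs to $I_j$ or to $J_j$. At most $B_i$ slots contain $t$, so
$$O_i(t)\ge N_i-B_i\ge(c-1+\gamma)B_i.$$
Thus all the pauses lie in $E_c$. By (7), $0<\delta_K\le M-G+G/2$, and hence $G\le2M$.

*Step 4: the total time.* The interval $[0,x_K)$ is the union of the pauses and of the intervals $[x_{k-1},x_k')$ for $1\le k\le K$. The pauses lie in $E_c\subseteq E_{c-1}$. If $g_k=1-\alpha$, then $[x_{k-1},x_k')$ has length $\alpha=g_k/\sigma$. These intervals have total length at most $G/\sigma$.

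Suppose now that $g_k<1-\alpha$, so that $x_k'=k-M$. Since $\delta_K>0$, there is a first index $k'\in[k,K]$ with $w_{k'}>0$. Then $x_j=j-M$ for $k\le j<k'$, and $x'_{k'}=k'-M$. For some pool $i$, at least $N_i$ calls $j<k'$ satisfy $x_j+s_{ij}>x'_{k'}$. We split them into three groups.

- Those with $j\ge k$ satisfy $j<k'<j+s_{ij}$. There are at most $B_i$ of them.
- There are also at most $B_i$ with $j\le k-1<j+s_{ij}$.
- The others satisfy $\phi(j+s_{ij})\le x_{k-1}$ and $x_j+s_{ij}>x_k'$. Their overruns contain $[x_{k-1},x_k')$.

The last group has at least $N_i-2B_i\ge(c-2+\gamma)B_i$ calls. Hence $[x_{k-1},x_k')\subseteq E_{c-1}$. Altogether,
$$x_K\le\frac G\sigma+|E_{c-1}|\le\frac{3G}{2\sigma}\le\frac{3M}\sigma.$$

*Step 5: choice of $l$.* Put $Q=2m/\gamma\ge2$. Since $\binom{c-1}l\ge\big(\frac{c-1}l\big)^l$, we have
$$\frac1\sigma\le\frac l{c-1}\,Q^{1/l}.$$
If $c-1\le\ln Q$, take $l=c-1$. Then $Q^{1/l}\ge e$, and $1/\sigma\le2(Q^{1/(c-1)}-1)$. Otherwise take $l=\lceil\ln Q\rceil$, which is at most $c-1$ and at most $2\ln Q$. Then
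$$\frac1\sigma\le\frac{2e\ln Q}{c-1}\le2e\big(Q^{1/(c-1)}-1\big).$$
The theorem follows, since $6e<17$. ∎

### C.3 The lower bound

*Proof of Theorem 5.* We first analyze the construction for arbitrary $b,h,u$.

*Loads.* In the congestion-free regime, an MRA is held for a time at most $2$, so at most $3$ MRAs are busy. Consider two successive blocks of one pool, with left ends $t<t'$. Their first calls are at least $(t'-t)U-kB$ apart, which is the holding time in the earlier block. As in the proof of Theorem 3, the peak occupancy of the pool is at most $B+1$. Since $\rho>1/(c+1)$, we can fix $B$ so that all loads are at most $\rho$.

*Speed.* Let $X_n$ be the time at which an MRA picks up call $nU+B+1$, which follows the closing block of ladder $n$. This ladder has at least $(c+1)B$ calls, and they all precede that call. At time $X_n$, at most $N_A-1$ of them still hold an MRA. So more than $(c+1)B-N_A$ of them have been picked up by a physician. This exceeds the size of their pool, so one of them has released its physician by time $X_n$.

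If this call belongs to the closing block, it was picked up at or after $X_{n-1}$. Hence $X_n\ge X_{n-1}+U-kB$.

Otherwise it comes from a part of some interval $[n-\ell_j,n-\ell_{j-1})$. Closing blocks are placed first, so its number is at least $(n-\ell_j)U+B+1$. Hence
$$X_n\ge X_{n-\ell_j}+\frac{\ell_j-\ell_{j-1}}u\,U-kB.$$
Since $\ell_j-\ell_{j-1}\ge(1-1/b)\ell_j$, Lemma 1 applies for large $U$, with $\beta=(1-1/b)/u-kB/U$.

The center has $b^{h-1}+2$ pools. Letting $U\to\infty$, we find that whenever $uh\ge c$ and $b^{h-1}+2\le m$,
$$\kappa_{\rm arb}(m,\rho)\ge\frac{\beta_0}{1-\beta_0},\qquad\beta_0=\frac{1-1/b}u.\tag{8}$$

*Choice of the parameters.* If $m-2\ge2^{c-1}$, take $u=1$, $h=c$ and $b=\lfloor(m-2)^{1/(c-1)}\rfloor\ge2$. Then $m\le(b+1)^{c-1}+1\le(b+2)^{c-1}$, and (8) gives
$$\kappa_{\rm arb}(m,\rho)\ge b-1\ge\frac{b+1}3\ge\frac13\big(m^{1/(c-1)}-1\big).$$

Otherwise take $b=2$, $h=\lfloor\log_2(m-2)\rfloor+1\le c-1$ and $u=\lceil c/h\rceil\le2(c-1)/h$. Then (8) gives
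$$\kappa_{\rm arb}(m,\rho)\ge\frac1{2u}\ge\frac h{4(c-1)}.$$
Moreover $m\le2^h+1\le3^h$. By convexity, $m^{1/(c-1)}-1\le3^{h/(c-1)}-1\le2h/(c-1)$, which completes the proof. ∎

*Proof of Corollary 1.* Put $x=m^{1/(c-1)}-1$ and $a=2/\gamma$. Since $m\ge3$, we have $x\ge1/(c-1)$. Therefore
$$(am)^{1/(c-1)}-1=a^{1/(c-1)}x+\big(a^{1/(c-1)}-1\big)\le ax+\frac{a-1}{c-1}\le2ax.$$
The first statement now follows from Theorems 4 and 5.

For the second one, let $c=\lfloor1/\rho\rfloor\ge2+\ln m$. Theorem 5 gives the lower bound $\ln m/(8(c-1))$. Theorem 4, applied with $c-1$ in place of $c$ and with $\gamma=1$, gives the upper bound $17\big((2m)^{1/(c-2)}-1\big)$. Since $\ln(2m)/(c-2)\le2$, both bounds are of order $\rho\ln m$. ∎
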